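\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CB}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Semantic Communication with One Language for All Priors: A Geometric Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic encoder is often frozen before its users are known, so that only the receiver can adapt. This paper determines when one fixed language can compete, for every prior, with the best language designed for that prior. For every finite metric $d$ on meanings, we prove that the least product of the overheads in message length and in distortion equals, up to universal constants, the fourth power of the least stretch of a Euclidean embedding of $d^{1/4}$. A semidefinite program computes this quantity. The same price is attained by a receiver that learns from its messages alone, using a number of observations logarithmic in the number of meanings. For long blocks, the overhead is bounded exactly when $d$ is within a constant factor of a squared error between feature vectors. The proof also shows that a metric has sketches of constant size and constant approximation if and only if its fourth root embeds in Hilbert space with constant stretch. This answers, for all metrics, a question of Guha and Indyk that Andoni, Krauthgamer and Razenshteyn had answered for norms.
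\end{abstract}

\section{Introduction}
The theory of semantic communication in \cite{Shao24} separates two problems. In \emph{language design}, the encoder and decoder are chosen together for a known source. In \emph{language exploitation}, the parties must use a language that already exists. Lahoud and Khawam \cite{LK25} study exploitation by a receiver that does not know the prior. They show that the prior on $N$ meanings can be recovered exactly when the effective transmission matrix has rank $N$. A language with fewer messages than meanings fails this test, which suggests a conflict between compression and adaptation.

This paper addresses the design question behind that conflict: can one short language serve all users almost as well as a separate language designed for each? If so, a standardized encoder needs no retraining. If not, even perfect knowledge of the prior at the receiver cannot make up the loss.

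We answer this question, up to universal constants, for every metric on meanings. The price of fixing the language is a single geometric quantity that measures how well the metric can be represented by Euclidean features. The main step is a converse that extracts such features from an arbitrary language. It represents each meaning by the capacity-achieving output distributions of the balls around it. We then construct a language that meets the converse and show that a good decoder for it can be learned even when its rank is far below $N$. The converse also characterizes the metrics that admit small sketches.

\section{Related Work}
Decoder adaptation under a fixed encoder is analyzed in \cite{LK25} for finite languages and in \cite{KAV26} for quantizers. Both take the encoder as given. A prior known only to the decoder is a form of side information \cite{WZ76}. For squared error, Zamir \cite{Zamir96} bounds the resulting loss by half a bit per dimension, while the multiplicative loss of a Gaussian test channel can be unbounded \cite{OZ11}. Universality over distortion measures is studied in \cite{HOP26}, and lossless coding with mismatched priors in \cite{JKKS11}. These works do not identify the distortions for which the loss stays bounded independently of the size of the meaning space.

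The closest results concern \emph{sketches}, which are short random summaries that distinguish near pairs from far pairs. Embeddings into Hamming or Euclidean space give sketches, and sketches locate an approximately nearest codeword \cite{KOR00,Charikar02}. Our construction combines these known ideas with binning \cite{WZ76}.

Much less is known in the reverse direction. Andoni, Krauthgamer and Razenshteyn \cite{AKR18} state the problem of characterizing the metrics with small sketches, attribute it to Guha and Indyk (2006), and solve it for norms. They show that a finite-dimensional norm with $s$-bit sketches of approximation $\beta$ embeds in $\ell_{1-\epsilon}$ with stretch $O(s\beta/\epsilon)$. Their proof obtains a single-scale map into Hilbert space from a direct-sum theorem \cite{AJP10} and the linear structure of the space. Khot and Naor \cite{KN19} show that the $\ell_{1-\epsilon}$ characterization is false for general metrics. For such metrics, the reduction of \cite{AK10} retains only an advantage of $2^{-O(s)}$ between near and far pairs.

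To our knowledge, no geometric characterization was available for general metrics, either for sketches or for fixed languages. We obtain both from Lemma~\ref{lem:key}, which produces the single-scale map with a loss linear in $s$ and uses no linear structure. Averaging over a radius is familiar from metric partitions \cite{CKR05}. Our way of combining scales follows \cite{Assouad83,LMN05}.

\section{System Model}

\subsection{Sequential Transmission Model}
Let $\W$ be a set of $N\ge2$ meanings with a metric $d$, and let $B(x,r)=\{w:d(w,x)\le r\}$. In each round the transmitter observes an independent meaning $W$ with prior $p$.

A \emph{language with $L$ messages} consists of a random seed $\omega$, taking finitely many values, and maps $f_\omega:\W\to\{1,\dots,L\}$. The seed is shared, independent of the meanings, and renewed in each round. The receiver observes $S=(\omega,f_\omega(W))$.

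As in \cite{LK25}, we describe the system by a column-stochastic \emph{transmission matrix} $A$. Its column $A_w$ is the law of $S$ given $W=w$, so $S$ has law $Ap$. The \emph{rate} is $I(p,A)=I(W;S)$, in nats. It is at most $\ln L$.

\subsection{Performance Metrics}
A decoder $V$ maps observations to $\W$.

\paragraph{Semantic Error}
At tolerance $r>0$, define
\begin{align*}
e_r(p,A)&=\min_V \Pr[d(W,V(S))>r],\\
e_r^*(p,M)&=\min_{\CB\subseteq\W,\ 1\le|\CB|\le M}\Pr[d(W,\CB)>r].
\end{align*}
The second quantity is the error of the best $M$-message language designed for $p$. Indeed, for each value of the seed, a decoder for such a language has at most $M$ outputs.

\paragraph{Mean Distortion}
Similarly, let $D(p,A)=\min_V\E\,d(W,V(S))$ and $D^*(p,M)=\min_{|\CB|\le M}\E\,d(W,\CB)$.

\subsection{Universal Language Problem}
A language is \emph{$(\alpha,\beta)$-universal for $(M,r)$} if it has at most $M^\alpha$ messages and
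\begin{equation}\label{eq:universal}
e_{\beta r}(p,A)\le e_r^*(p,M)+M^{-2}\quad\text{for every prior }p.
\end{equation}
Thus $\alpha$ is the overhead in message length and $\beta$ is the overhead in tolerance. The \emph{price} $\Pi(\W)$ is the infimum of $\alpha\beta$ over all $\alpha,\beta\ge1$ for which such a language exists for every integer $M\ge2$ and every $r>0$.

An \emph{$(s,\beta)$-sketch at radius $r$} is a language with $2^s$ messages together with a test applied to $(\omega,f_\omega(x),f_\omega(y))$. For each pair $x,y$, with probability at least $2/3$, the test must answer ``near'' if $d(x,y)\le r$ and ``far'' if $d(x,y)>\beta r$. Let $\Sigma(\W)$ be the infimum of $s\beta$ over all $s,\beta\ge1$ for which such a sketch exists at every radius.

Finally, let $\Lambda(\W)$ be the least $K$ for which some map $\Phi$ from $\W$ to a Hilbert space satisfies
\begin{equation}\label{eq:Lambda}
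\sqrt{d(x,y)}\le\|\Phi(x)-\Phi(y)\|^2\le\sqrt{K\,d(x,y)}
\end{equation}
for all $x,y$. Then $\Lambda^{1/4}$ is the least \emph{stretch} (bi-Lipschitz distortion) of a Euclidean embedding of $d^{1/4}$. The constraints are linear in $\sqrt K$ and the Gram matrix of $\Phi$, so $\sqrt\Lambda$ is the value of a semidefinite program \cite{LLR95}.

\subsection{Key Assumptions}
\begin{enumerate}
\item The language may depend on $d$, $M$ and $r$, but not on $p$. There is no feedback.
\item Our constructions assume that messages arrive without error. Our converses apply to every finite transmission matrix, and hence to stochastic encoders and noisy channels.
\item All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal. We do not optimize them.
\end{enumerate}

\section{Universality Theory for Semantic Communication}

We first state the characterization and prove its converse part. We then treat learning, mean distortion and block transmission.

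\subsection{Fundamental Characterization}

\begin{theorem}[Price of a Fixed Language]\label{thm:main}
For every finite metric space,
\[
\Pi(\W)=\Theta(\Lambda(\W))\quad\text{and}\quad\Sigma(\W)=\Theta(\Lambda(\W)).
\]
The upper bounds hold with $\alpha=O(1)$ and $s=80$, respectively.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The definition of $\Pi$ ranges over all languages, priors and decoders, yet its value is determined within a constant factor by one semidefinite program. The theorem also shows that, in any metric space, $s$-bit sketches of approximation $\beta$ can be replaced by $80$-bit sketches of approximation $O(s\beta)$.

\subsection{From Languages to Geometry}
Call a transmission matrix $A$ \emph{$(R,b)$-separating at radius $r$} if:
\begin{itemize}
\item[(i)] $I(\mu,A)\le R$ for every prior $\mu$ supported on a ball of radius $r$;
\item[(ii)] $\TV(A\mu,A\mu')\ge1/3$ whenever $\mu$ and $\mu'$ are supported on $B(x,r)$ and $B(y,r)$ with $d(x,y)>br$.
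\end{itemize}
Here $\TV$ is total variation distance. Both universal languages and sketches have this property. It does not ask nearby meanings to produce similar messages, and the identity matrix shows that they need not. The next lemma nevertheless recovers a continuous representation.

\begin{lemma}[Single-Scale Embedding]\label{lem:key}
If some matrix is $(R,b)$-separating at radius $r$, then there is a map $\varphi$ from $\W$ to a Hilbert space such that, for all $x,y$,
\begin{align}
\|\varphi(x)-\varphi(y)\|^2&\le\min\Big\{2,\ (4R+2)\frac{d(x,y)}{r}\Big\},\label{eq:smooth}\\
\|\varphi(x)-\varphi(y)\|^2&\ge\tfrac19\quad\text{if }d(x,y)>br.\label{eq:sep}
\end{align}
\end{lemma}
\begin{proof}
For distributions $P,Q$ write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities
\[
\TV(P,Q)^2\le h^2(P,Q)\le\min\{2,\KL(P\|Q)\}.
\]
For each nonempty $B\subseteq\W$, choose a prior $\mu_B$ on $B$ that maximizes $I(\mu,A)$. Let $C(B)$ be the maximum and put $Q_B=A\mu_B$. The optimality conditions for capacity \cite[Thm.~4.5.1]{Gallager68} state that $\KL(A_w\|Q_B)\le C(B)$ for all $w\in B$. For $B\subseteq B'$ it follows that
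\begin{align*}
C(B)+\KL(Q_B\|Q_{B'})&=\sum_w\mu_B(w)\KL(A_w\|Q_{B'})\\
&\le C(B').
\end{align*}
Therefore
\begin{equation}\label{eq:nested}
h^2(Q_B,Q_{B'})\le C(B')-C(B).
\end{equation}

Write $Q_{x,\rho}=Q_{B(x,\rho)}$ and $C_x(\rho)=C(B(x,\rho))$. By (i), $0\le C_x(\rho)\le R$ for $0\le\rho\le r$. Let $\varphi(x)$ be the vector-valued step function $\rho\mapsto\sqrt{Q_{x,\rho}}$ in $L^2([0,r],d\rho/r)$. Then
\[
\|\varphi(x)-\varphi(y)\|^2=\frac1r\int_0^r h^2(Q_{x,\rho},Q_{y,\rho})\,d\rho\le2.
\]
If $d(x,y)>br$, the integrand is at least $1/9$ by (ii). This proves \eqref{eq:sep}.

It remains to prove \eqref{eq:smooth} when $\delta=d(x,y)<r$. For $0\le\rho\le r-\delta$, both $B(x,\rho)$ and $B(y,\rho)$ lie in $B(x,\rho+\delta)$. The triangle inequality for $h$ and \eqref{eq:nested} give
\[
h^2(Q_{x,\rho},Q_{y,\rho})\le4C_x(\rho+\delta)-2C_x(\rho)-2C_y(\rho).
\]
Averaging this bound with the one obtained by exchanging $x$ and $y$ yields
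\[
h^2(Q_{x,\rho},Q_{y,\rho})\le2\sum_{z=x,y}\big[C_z(\rho+\delta)-C_z(\rho)\big].
\]
Each bracket telescopes under integration:
\[
\int_0^{r-\delta}\!\big[C_z(\rho+\delta)-C_z(\rho)\big]d\rho
=\int_{r-\delta}^r\!C_z-\int_0^\delta\!C_z\le R\delta.
\]
The remaining interval $[r-\delta,r]$ contributes at most $2\delta$. The whole integral is thus at most $(4R+2)\delta$.
\end{proof}

By \eqref{eq:nested}, the output distribution of a growing ball can move only when its capacity increases. The total increase is at most $R$, so the distribution is stable at most radii.

\begin{theorem}[Languages Induce Embeddings]\label{thm:embed}
Suppose that an $(R,b)$-separating matrix exists at every radius, and put $\Gamma=(4R+2)b$. For every $a\in(0,1)$ there is a map $\Phi$ into a Hilbert space with
\[
d(x,y)^a\le\|\Phi(x)-\Phi(y)\|^2\le\frac{72\,\Gamma^a}{a(1-a)}\,d(x,y)^a.
\]
In particular, $\Lambda(\W)\le288^2\,\Gamma$.
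\end{theorem}
\begin{proof}
For $j\in\mathbb Z$, let $\varphi_j$ be given by Lemma~\ref{lem:key} at radius $2^j/b$. Fix $x_0\in\W$ and set
\[
\Phi(x)=\sqrt{18}\,\bigoplus_{j\in\mathbb Z}2^{ja/2}\big(\varphi_j(x)-\varphi_j(x_0)\big).
\]
Let $\delta=d(x,y)>0$. Split the sum below at $2^j=\Gamma\delta$ and use $1-2^{-u}\ge u/2$ for $u\in[0,1]$:
\begin{align*}
\sum_j2^{ja}\min\{2,\Gamma\delta2^{-j}\}
&\le(\Gamma\delta)^a\Big(\frac4a+\frac2{1-a}\Big)\\
&\le\frac{4(\Gamma\delta)^a}{a(1-a)}.
\end{align*}
By \eqref{eq:smooth}, this shows that $\Phi$ is well defined and proves the upper bound. For the lower bound, take $j$ with $\delta/2\le2^j<\delta$. By \eqref{eq:sep}, this term alone contributes at least $2(\delta/2)^a\ge\delta^a$. The last claim is the case $a=1/2$.
\end{proof}

\begin{remark}
The equivalence between sketches and embeddings extends to infinite metric spaces, with arbitrary seeds. A sketch restricts to each finite subset, and embeddability in Hilbert space with a given stretch is determined by finite subsets. In the other direction, the Gaussian process in Lemma~\ref{lem:bit} exists on any index set.
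\end{remark}

\subsection{Convergence Analysis}
Definition \eqref{eq:universal} lets the decoder depend on $p$. We now show that a suitable decoder can be learned from the received messages.

\begin{theorem}[Learning under a Universal Language]\label{thm:learn}
For each $\epsilon\in(0,1]$ there is a number $K_\epsilon$, depending only on $\epsilon$, with the following property. Given $\W$, $M\ge2$, $r>0$ and $\eta\in(0,1/2]$, there is a language with at most $M^{1+\epsilon}\eta^{-K_\epsilon}$ messages, and a decoder $V_T$ computed from $T$ past observations, such that for every prior $p$,
\begin{multline}\label{eq:learn}
\Pr\big[d(W,V_T(S))>K_\epsilon\Lambda r\big]\\
\le e_r^*(p,M)+3\eta+\sqrt{\frac{M\ln N}{2T}}.
\end{multline}
The probability is over the past observations and a fresh pair $(W,S)$. A receiver that knows $p$ attains \eqref{eq:learn} without the last term.
\end{theorem}
\begin{proof}
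See Appendix~\ref{app:learn}.
\end{proof}

Three features of this bound matter for design:
\begin{itemize}
\item For fixed $\eta$ and large $M$, the overhead in message length approaches $1+\epsilon$.
\item The number of observations is logarithmic in $N$ and involves no singular value. The guarantee in \cite{LK25} needs a number at least linear in $N$.
\item The benchmark is the best \emph{language} for $p$, at the cost of a wider tolerance. In \cite{LK25} it is the best decoder for the given language.
\end{itemize}

\subsection{Performance Impact}
The same quantity governs the classical pair of rate and mean distortion.

\begin{theorem}[Mean Distortion]\label{thm:mean}
For every $M\ge2$ and $r>0$ there is a language such that every prior with $D^*(p,M)\le r$ satisfies
\[
I(p,A)=O(\ln M),\qquad D(p,A)=O(\Lambda r).
\]
Conversely, let $R,\beta\ge1$. Suppose that for every $r$ some matrix has $I(p,A)\le R$ and $D(p,A)\le\beta r$ whenever $D^*(p,2)\le r$. Then $R\beta=\Omega(\Lambda)$.
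\end{theorem}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

Next, consider blocks of meanings. Give $\W^n$ the metric $\sum_i d(x_i,y_i)$. Let $\Lambda_1(\W)$ be the least $K$ for which some feature map $\Psi$ into a Hilbert space satisfies
\begin{equation}\label{eq:Lambda1}
d(x,y)\le\|\Psi(x)-\Psi(y)\|^2\le K\,d(x,y).
\end{equation}
Let $d_{\max}$ and $d_{\min}$ be the largest and smallest positive distances in $\W$, and put $n_0=\lceil2Nd_{\max}/d_{\min}\rceil$.

\begin{theorem}[Single-Letter Price of Block Languages]\label{thm:block}
We have $\Lambda(\W^n)\le\Lambda_1(\W)$ for every $n$, and
\[
\Pi(\W^n)=\Theta(\Lambda_1(\W))\quad\text{for all }n\ge n_0.
\]
Moreover, let $k$ be any positive integer and let $R,\beta\ge1$. Suppose that for every $r$ some matrix on $\W^{kn_0}$ has $I(p,A)\le kR$ and $D(p,A)\le\beta r$ whenever $D^*(p,2^k)\le r$. Then $R\beta=\Omega(\Lambda_1(\W))$.
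\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

Priors on blocks are arbitrary here, so the meanings within a block may be dependent. Among metrics, squared feature error is therefore the only distortion, up to constant factors, for which fixed block languages have bounded overhead. The last assertion shows that the obstruction persists for arbitrarily long blocks at a positive rate per meaning. For sketches of sums of a norm, an analogous connection with embeddings in $\ell_1$ appears in \cite{AKR18}.

\subsection{Special Cases and Design Guidelines}
The model of \cite{LK25} has no shared seed. Newman's sampling argument \cite{Newman91} removes ours.

\begin{corollary}[A Fixed Matrix of Low Rank]\label{cor:matrix}
Theorem~\ref{thm:learn} holds, with $6\eta$ in place of $3\eta$, for a stochastic encoder without shared randomness that has $O(M^{2+\epsilon}\eta^{-K_\epsilon-1}\ln N)$ messages.
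\end{corollary}
\begin{proof}
The decoding and learning arguments in Appendix~\ref{app:learn} use only the pairwise bounds \eqref{eq:match}. Sample $J=\lfloor3M\ln N/\eta\rfloor+1$ independent seeds. A binomial variable with mean at most $u$ exceeds $2u$ with probability at most $e^{-u/3}$. Hence, for each ordered pair of meanings, the empirical frequency exceeds twice its bound in \eqref{eq:match} with probability at most $e^{-2J\eta/(3M)}<N^{-2}$.

Some list of $J$ seeds therefore satisfies all the doubled bounds. The transmitter picks a seed uniformly from this list and appends its index to the message.
\end{proof}

For fixed $M$, $\epsilon$ and $\eta$, this encoder has rank $O(\ln N)$, with a constant depending on those parameters. For large $N$, the prior cannot be recovered through it \cite{LK25}. The receiver still learns to compete with every $M$-message language. When the goal is reconstruction, a designer can thus give up full rank and should instead check $\Lambda$ for the chosen metric.

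\section{Examples}

\paragraph{Feature and Tree Metrics}
Every finite Hamming, Euclidean or tree metric embeds isometrically in $\ell_1$, and every finite $\ell_1$ metric is a squared Euclidean distance. Hence $\Lambda=\Lambda_1=1$. The price is bounded in every dimension and at every block length.

\paragraph{The Worst Case}
The identity matrix is $(\ln N,2)$-separating at every radius, so $\Lambda=O(\ln N)$ by Theorem~\ref{thm:embed}. On a bounded-degree expander, the average of $\|\Phi(x)-\Phi(y)\|^2$ over all pairs is at most a constant times its average over edges \cite{LLR95}. At least half of all pairs are at distance $\Omega(\ln N)$, so \eqref{eq:Lambda} forces $\Lambda=\Omega(\ln N)$. The largest price among spaces of $N$ meanings is therefore $\Theta(\ln N)$.

\paragraph{Text under Edit Distance}
For edit distance on $\{0,1\}^n$, protocols with constant communication need approximation $\Omega(\ln n/\ln\ln n)$ \cite{AK10}. Applied to the $80$-bit sketches of Theorem~\ref{thm:main}, this bounds $\Lambda$ from below and gives $\Pi=\Omega(\ln n/\ln\ln n)$. No fixed language for this distortion has bounded overhead, even if the receiver knows the prior.

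\section{Conclusion}
The price of serving all priors with one language is $\Theta(\Lambda)$ for single meanings and $\Theta(\Lambda_1)$ for long blocks. A receiver can attain it by learning from messages alone. The quantity $\Lambda$ also determines which metrics can be sketched.

Several questions remain. We characterize the product $\alpha\beta$ and not the full region of achievable pairs. Our constants are large, and our learning rule searches over all codebooks. We also do not know whether the hypotheses of Theorem~\ref{thm:embed} give an embedding with $a=1$ whose stretch is independent of $N$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
All our constructions use the following form of sign hashing \cite{Charikar02}.

\begin{lemma}\label{lem:bit}
For every $\tau>0$ there is a random map $g:\W\to\{\pm1\}$ such that $\Pr[g(x)\ne g(y)]$ is at most $(\Lambda d(x,y)/\tau)^{1/4}$ for all $x,y$, and at least $1/3$ when $d(x,y)\ge\tau$.
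\end{lemma}
\begin{proof}
Take $\Phi$ satisfying \eqref{eq:Lambda} with $K=\Lambda$, and put $t(x,y)=\|\Phi(x)-\Phi(y)\|^2/\sqrt\tau$. The Gaussian kernel $2^{-t(x,y)}$ is positive semidefinite. Let $g$ be the sign of a centered Gaussian process with this covariance. Then
\[
\Pr[g(x)\ne g(y)]=\frac1\pi\arccos2^{-t(x,y)}.
\]
If $d(x,y)\ge\tau$, then $t\ge1$ and the probability is at least $1/3$. Since $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, the probability is always at most
\[
\sqrt{(1-2^{-t})/2}\le\sqrt t\le(\Lambda d(x,y)/\tau)^{1/4}.\qedhere
\]
\end{proof}

\paragraph{Upper bound on $\Sigma$}
Put $\beta_0=6^4\Lambda$ and take $n$ independent copies of $g$ with $\tau=\beta_0r$. Each copy separates a pair at distance at most $r$ with probability at most $1/6$. It separates a pair at distance above $\beta_0r$ with probability at least $1/3$. Answer ``near'' if at most $n/4$ copies separate the pair. By Hoeffding's inequality, in both cases
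\begin{equation}\label{eq:test}
\Pr[\text{wrong answer}]\le e^{-n/72}.
\end{equation}
This is below $1/3$ for $n=80$, so $(80,\beta_0)$-sketches exist at every radius.

\paragraph{Lower bound on $\Sigma$}
An $(s,\beta)$-sketch at radius $r$ is $(s,\beta+1)$-separating. Its rate is at most $s\ln2\le s$, which gives (i). For (ii), let $d(x,y)>(\beta+1)r$ and apply the test to the received message and $f_\omega(x)$. It answers ``near'' with probability at least $2/3$ for each meaning in $B(x,r)$, and at most $1/3$ for each meaning in $B(y,r)$. Theorem~\ref{thm:embed} now gives $\Lambda=O(s\beta)$.

\paragraph{Upper bound on $\Pi$}
Apply Theorem~\ref{thm:learn}, whose proof uses only Lemma~\ref{lem:bit}, with $\epsilon=1$ and $\eta=1/(3M^2)$. Since $3\le M^2$, this gives \eqref{eq:universal} with $\alpha=2+4K_1$ and $\beta=K_1\Lambda$.

\paragraph{Lower bound on $\Pi$}
A language that is $(\alpha,\beta)$-universal for $(2,r)$ is $(\alpha,2\beta+2)$-separating. It has at most $2^\alpha$ messages, which gives (i).

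For (ii), let $\mu,\mu'$ be supported on $B(x,r),B(y,r)$ with $d(x,y)>(2\beta+2)r$. The prior $p=(\mu+\mu')/2$ has $e_r^*(p,2)=0$. By \eqref{eq:universal}, some decoder $V$ has error probabilities under $\mu$ and $\mu'$, at tolerance $\beta r$, whose sum is at most $1/2$. Consider the event $d(V(S),x)\le(\beta+1)r$. It occurs whenever decoding succeeds under $\mu$, and it does not occur whenever decoding succeeds under $\mu'$. Hence $\TV(A\mu,A\mu')\ge1/2$. Theorem~\ref{thm:embed} gives $\Lambda=O(\alpha\beta)$.

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\paragraph{The language}
Choose $q\in(0,1/25]$ with $25q(1+2\ln(1/q))\le\epsilon$. Set $K_\epsilon=q^{-4}$, $\tau=K_\epsilon\Lambda r$, and
\[
n=\lceil24\ln(M/\eta)\rceil,\qquad k=2qn+2\ln(1/\eta).
\]
Then $n\le25\ln(M/\eta)$ and $k\le n/6$. A Hamming ball of radius $k$ in $\{\pm1\}^n$ has size $v\le q^{-k}(1+q)^n$, so
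\[
\ln v\le\epsilon\ln(M/\eta)+2\ln(1/q)\ln(1/\eta).
\]
Put $L=\lceil Mv/\eta\rceil\le Mv/\eta^2$. Since $3+2\ln(1/q)\le K_\epsilon$, we have $L\le M^{1+\epsilon}\eta^{-K_\epsilon}$.

The seed has two independent parts. The first is a map $G:\W\to\{\pm1\}^n$ made of $n$ independent copies from Lemma~\ref{lem:bit}. The second is a uniformly random function $F:\{\pm1\}^n\to\{1,\dots,L\}$. The transmitter sends $F(G(W))$.

Say that a meaning $c$ \emph{matches} the observation if some string within Hamming distance $k$ of $G(c)$ is mapped by $F$ to the received message. We claim that, given $W=w$,
\begin{equation}\label{eq:match}
\begin{aligned}
\Pr[c\text{ does not match}]&\le\eta&&\text{if }d(w,c)\le r,\\
\Pr[c\text{ matches}]&\le2\eta/M&&\text{if }d(w,c)>\tau.
\end{aligned}
\end{equation}
Let $X$ be the Hamming distance between $G(w)$ and $G(c)$. In the first case, $X$ is binomial with parameter at most $q$. Thus
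\[
\Pr[X>k]\le2^{-k}\E2^X\le2^{-k}e^{qn}\le\eta.
\]
In the second case the parameter is at least $1/3$, so Hoeffding's inequality gives $\Pr[X\le k]\le e^{-n/18}\le\eta/M$. When $X>k$, a match requires $G(w)$ to collide under $F$ with one of $v$ other strings. This has probability at most $v/L\le\eta/M$, which proves \eqref{eq:match}.

\paragraph{Decoding}
For a list $\CB\in\W^M$, let $V_\CB$ output the first entry that matches, or the first entry if none does. Let $m(\CB)$ be the probability that no entry matches. By \eqref{eq:match} and a union bound,
\begin{align}
m(\CB)&\le\Pr[d(W,\CB)>r]+\eta,\label{eq:m1}\\
\Pr[d(W,V_\CB(S))>\tau]&\le m(\CB)+2\eta.\label{eq:m2}
\end{align}
A list $\CB^*$ attaining $e_r^*(p,M)$ gives the claim for a known prior.

\paragraph{Learning}
The receiver can check a match without knowing the transmitted meaning. Let $\hat m(\CB)$ be the fraction of the $T$ observations that no entry of $\CB$ matches. Let $\hat\CB$ minimize $\hat m$, and put $V_T=V_{\hat\CB}$.

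Each of the $N^M$ variables $m(\CB)-\hat m(\CB)$ is centered and sub-Gaussian with variance proxy $1/(4T)$. Therefore
\begin{align*}
\E\,m(\hat\CB)&\le\E\,\hat m(\CB^*)+\E\max_\CB\big[m(\CB)-\hat m(\CB)\big]\\
&\le m(\CB^*)+\sqrt{\frac{M\ln N}{2T}}.
\end{align*}
Apply \eqref{eq:m1} to $\CB^*$, and apply \eqref{eq:m2} to $\hat\CB$ conditionally on the past. This yields \eqref{eq:learn}.

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

\paragraph{The language}
Let $\beta_0=6^4\Lambda$ and $r_j=2^jr$. Choose $J\ge0$ such that $\beta_0r_J$ is at least the diameter of $\W$. For each level $j=0,\dots,J$, transmit the values at $W$ of $n_j=\lceil72\ln(4^jM)\rceil$ independent maps from Lemma~\ref{lem:bit} with $\tau=\beta_0r_j$.

Fix a prior with $D^*(p,M)\le r$ and an optimal codebook $\CB$. Let $c(w)$ be a codeword nearest to $w$.

\paragraph{Rate}
By Lemma~\ref{lem:bit} and Jensen's inequality, a map of level $j$ separates $W$ from $c(W)$ with probability $q_j\le2^{-j/4}$. Given the seed, the message is determined by $c(W)$ and the indicators of these separations. The binary entropy satisfies $H_2(q)\le2\sqrt q$, so
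\[
I(p,A)\le\ln M+\sum_{j=0}^J2n_j2^{-j/8}=O(\ln M).
\]

\paragraph{Distortion}
A codeword \emph{passes} level $j$ if it disagrees with at most $n_j/4$ of the bits of that level. The decoder outputs a codeword $\hat w$ that passes the longest run of levels $J,J-1,\dots$.

Fix $W=w$, and let $l_0$ be the least $l\ge0$ with $r_l\ge d(w,c(w))$. Let $l_0\le l\le J$. If $d(w,\hat w)>\beta_0r_l$, then either $c(w)$ fails some level $j\ge l$, or a codeword farther than $\beta_0r_l$ from $w$ passes level $l$. By \eqref{eq:test},
\[
\Pr[d(w,\hat w)>\beta_0r_l]\le\sum_{j\ge l}\frac{4^{-j}}M+4^{-l}\le2\cdot4^{-l}.
\]
For $l>J$ the probability is zero. Since $r_{l_0}\le r+2d(w,c(w))$, integrating the tail gives
\begin{align*}
\E\,d(w,\hat w)&\le\beta_0r_{l_0}+\sum_{l\ge l_0}2\beta_0r_l4^{-l}\\
&\le\beta_0\big(5r+2d(w,c(w))\big).
\end{align*}
Averaging over $w$ yields $D(p,A)\le7\beta_0r$.

\paragraph{Converse}
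Every prior supported on at most two balls of radius $r$ has $D^*(p,2)\le r$. Its rate is thus at most $R$, and Markov's inequality gives $e_{4\beta r}(p,A)\le1/4$. The test at the end of Appendix~\ref{app:main} shows that $A$ is $(R,8\beta+2)$-separating. Theorem~\ref{thm:embed} completes the proof.

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}

\paragraph{Upper bound}
If $\Psi$ satisfies \eqref{eq:Lambda1} on $\W$, then $(\Psi(x_1),\dots,\Psi(x_n))$ satisfies it on $\W^n$ with the same $K$. By Schoenberg's theorem \cite{Schoenberg38}, the square root of a Euclidean distance is a Hilbert space distance. Composing the two embeddings gives \eqref{eq:Lambda}, so $\Lambda(\W^n)\le\Lambda_1(\W)$.

\paragraph{Lower bound}
Let $n\ge n_0$ and $\tau=d_{\max}$. By Appendix~\ref{app:main}, $\W^n$ has $(80,b)$-separating matrices at every radius, with $b=6^4\Lambda(\W^n)+1$. Apply Lemma~\ref{lem:key} at radius $\tau/b$. It gives a map $\varphi$ on $\W^n$ whose squared increments are at most $\Gamma d/\tau$, where $\Gamma=322b$, and at least $1/9$ at distances above $\tau$.

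Let $Z$ be uniform on $\W^n$, and let $Z^{i\to x}$ be $Z$ with coordinate $i$ replaced by $x$. For $x,y\in\W$ define
\[
\Delta_i=\|\varphi(Z^{i\to x})-\varphi(Z^{i\to y})\|^2,\quad
\psi(x,y)=\frac1n\sum_{i=1}^n\E\Delta_i.
\]
As an average of squared Hilbert distances, $\psi$ is a squared Hilbert distance on $\W$. It satisfies $\psi\le\Gamma d/\tau$.

Fix $x\ne y$ and put $m=\lfloor\tau/d(x,y)\rfloor+1$. Then $m\le2\tau/d(x,y)$ and $n\ge Nm$. Let $\mathcal I=\{i:Z_i\in\{x,y\}\}$. Given $\mathcal I$ and the coordinates outside it, $Z$ is uniform on the cube $\{x,y\}^{\mathcal I}$.

We use Enflo's inequality \cite{Enflo69}. For a Hilbert-valued function $u$ on $\{0,1\}^m$ and a uniform point $z$, it states that
\[
\E\|u(z)-u(z\oplus\mathbf 1)\|^2\le\sum_{i=1}^m\E\|u(z)-u(z\oplus e_i)\|^2.
\]
Opposite corners of an $m$-dimensional subcube of $\{x,y\}^{\mathcal I}$ are at distance $m\,d(x,y)>\tau$. Hence the sum of $\E[\Delta_i\mid\mathcal I]$ over any $m$ indices of $\mathcal I$ is at least $1/9$. Averaging over these sets of indices, and using $\E|\mathcal I|=2n/N$, gives
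\[
\E\sum_{i\in\mathcal I}\Delta_i\ge\frac{\E\big[|\mathcal I|\,\mathbf 1\{|\mathcal I|\ge m\}\big]}{9m}
\ge\frac{2n/N-m}{9m}\ge\frac{n}{9mN}.
\]
Since $\Delta_i$ does not depend on $Z_i$, the left side equals $(2n/N)\psi(x,y)$. Thus $\psi(x,y)\ge1/(18m)\ge d(x,y)/(36\tau)$, and
\begin{equation}\label{eq:blocklower}
\Lambda_1(\W)\le36\Gamma=O(\Lambda(\W^n)).
\end{equation}
Theorem~\ref{thm:main} now gives $\Pi(\W^n)=\Theta(\Lambda_1(\W))$.

\paragraph{Large message sets}
We use a direct-sum argument in the style of \cite{BJKS04}. Let $\mathcal X=\W^{n_0}$, fix $r>0$, and let $\mathcal P$ be the set of priors on $\mathcal X$ with $D^*(p,2)\le r$. Let $A$ be the assumed matrix on $\mathcal X^k$ for the value $kr$. For a matrix $A'$ on $\mathcal X$, put
\[
\gamma(p,A')=\frac{I(p,A')}R+\frac{D(p,A')}{\beta r}.
\]

This function is uniformly continuous in $p$, uniformly over $A'$. To see this, couple two priors at total variation distance $\delta$ so that inputs and outputs agree outside an event of probability $\delta$. Conditioning on the indicator of that event shows that the rates differ by at most $2(\delta\ln|\mathcal X|+H_2(\delta))$. The distortions differ by at most $\delta$ times the diameter. We may therefore choose a finite set $\mathcal P_0\subseteq\mathcal P$ such that each $p\in\mathcal P$ has some $p_0\in\mathcal P_0$ with $|\gamma(p,A')-\gamma(p_0,A')|\le1/2$ for all $A'$.

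Given a distribution $\pi$ on $\mathcal P_0$, define $A'$ as follows. On input $w$, draw a uniform index $i\le k$ and set $W_i=w$. For $j\ne i$, independently draw $p_j\sim\pi$ and $W_j\sim p_j$. Pass $(W_1,\dots,W_k)$ through $A$ to obtain $S$, and output $(i,(p_j)_{j\ne i},S)$.

Now let the prior $p_i$ of the input also be drawn from $\pi$. Every product $p_1\otimes\dots\otimes p_k$ has $D^*(\cdot,2^k)\le kr$. The $W_j$ are independent given $\mathbf p=(p_1,\dots,p_k)$, so
\begin{align*}
\E_{p\sim\pi}I(p,A')&=\frac1k\sum_iI(W_i;S\mid\mathbf p)\\
&\le\frac1kI(W_1,\dots,W_k;S\mid\mathbf p)\le R.
\end{align*}
Using coordinate $i$ of the optimal block decoder gives $\E_{p\sim\pi}D(p,A')\le\beta r$. Hence every $\pi$ admits some $A'$ with $\E_{p\sim\pi}\gamma(p,A')\le2$.

The vectors $(\gamma(p,A'))_{p\in\mathcal P_0}$ form a convex set, because we may choose between matrices at random and reveal the choice. If none of them had all coordinates below $5/2$, a separating hyperplane would give a $\pi$ with $\E_{p\sim\pi}\gamma(p,A')\ge5/2$ for every $A'$. This is a contradiction.

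Some $A'$ therefore has $\gamma(p,A')\le3$ on all of $\mathcal P$, so its rate is at most $3R$ and its distortion is at most $3\beta r$. Since $r$ was arbitrary, Theorem~\ref{thm:mean} gives $R\beta=\Omega(\Lambda(\mathcal X))$. Inequality \eqref{eq:blocklower} completes the proof.

\end{document}
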